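# Stationary Points of a Bound Constrained Reformulation of Linear Complementarity Problems: A Proof by Two Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedlander, Martínez and Santos associated to the horizontal linear complementarity problem (HLCP) the minimization of $\rho\|Qx+Rz-b\|^2+(x^Tz)^p$ over $x,z\ge0$, where $\rho>0$ and $p>1$. They proved that, if the HLCP is feasible, every stationary point that is not a solution has a residual $r\neq0$ and satisfies $x^Tz>0$ and $r^TRQ^Tr>0$. We prove this theorem by computing the derivative of the objective function along two explicit directions. No multipliers and no auxiliary optimization problem are needed. We also deduce, without reducing the HLCP to standard form, their corollary that stationary points are solutions when the HLCP is feasible and monotone.

**Key words:** Horizontal linear complementarity problem, bound constrained minimization, stationary points, feasible directions.

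**AMS Subject Classifications.** 90C33, 65K05

## 1. Introduction

Let $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The horizontal linear complementarity problem (HLCP) asks for $x,z\in\mathbb R^n$ with

$$Qx+Rz=b,\qquad x^Tz=0,\qquad x,z\ge0. \tag{1}$$

The standard linear complementarity problem [3] is the case $Q=M$, $R=-I$. The HLCP is called *feasible* if $Qx+Rz=b$ has a nonnegative solution, and *monotone* if $Q\xi+R\zeta=0$ implies $\xi^T\zeta\ge0$.

Friedlander, Martínez and Santos [5] proposed to solve (1) by means of the problem

$$\text{Minimize } f(x,z)=\rho\|Qx+Rz-b\|^2+(x^Tz)^p\quad\text{subject to } x\ge0,\ z\ge0, \tag{2}$$

where $\rho>0$ and $p>1$ are fixed and the norm is Euclidean. Local algorithms for (2) can only be expected to reach stationary points. The main theorem of [5], which is Theorem 1 below, restricts the stationary points that fail to solve a feasible HLCP. Extensions and variants appear in [1], [2], [4] and [8].

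The proof in [5] consists of two arguments by contradiction on the Karush–Kuhn–Tucker (KKT) system. The first introduces a convex quadratic program and uses the sufficiency of its optimality conditions. The second multiplies the two multiplier equations, expands the product into four terms, removes two of them by complementary slackness and determines the sign of a third.

Here we use a single fact: at a stationary point, $f$ has a nonnegative derivative along every feasible direction. We apply it to two directions, and each requires one line of computation. The first points to a nonnegative solution of $Qx+Rz=b$. The second is chosen so that the cross terms between the two summands of $f$ cancel.

The first computation is the usual gradient argument for convex least squares. The second direction moves $x$ along a partial gradient taken with respect to $z$. This idea is familiar from the work of Geiger and Kanzow [6] and of Yamashita and Fukushima [10] on unconstrained merit functions. Our contribution is a choice of direction that respects the bounds of (2) and produces the cancellation. We have not seen this choice in the literature.

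Section 2 contains the proof of the theorem and of its consequences. In Section 3 we compare the argument with earlier ones.

## 2. Main Results

For $x,z\ge0$ we write

$$r=Qx+Rz-b,\qquad u=2\rho Q^Tr,\qquad v=2\rho R^Tr,\qquad c=p(x^Tz)^{p-1},$$

so that $\nabla_xf=u+cz$ and $\nabla_zf=v+cx$. The point $(x,z)$ is *stationary* for (2) if every partial derivative of $f$ is nonnegative there, and is zero when the corresponding variable is positive. This is the definition given by conditions (7)–(11) of [5].

A direction $(\xi,\zeta)$ is *admissible* at $(x,z)$ if it is nonnegative in every coordinate in which $(x,z)$ is zero. At a stationary point, every admissible direction satisfies

$$(u+cz)^T\xi+(v+cx)^T\zeta\ge0, \tag{3}$$

because each of the $2n$ terms is either zero or a product of two nonnegative numbers.

**THEOREM 1** ([5, Theorem 1]). *Let $\rho>0$ and $p>1$, and let the HLCP (1) be feasible. If $(x,z)$ is a stationary point of (2) that does not solve (1), then*

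$$r\ne0,\qquad x^Tz>0,\qquad r^TRQ^Tr>0.$$

*Proof.* Choose $\bar x,\bar z\ge0$ with $Q\bar x+R\bar z=b$. The direction $(\bar x-x,\ \bar z-z)$ is admissible. If $x^Tz=0$, then $c=0$, and (3) gives

$$0\le 2\rho\, r^T[Q(\bar x-x)+R(\bar z-z)]=-2\rho\|r\|^2,$$

so $(x,z)$ would solve (1). Hence $x^Tz>0$ and $c>0$.

The direction $(v,\,-cz)$ is also admissible: if $x_i=0$ then $v_i=\partial f/\partial z_i\ge0$, and if $z_i=0$ then $-cz_i=0$. For this direction, (3) gives

$$0\le(u+cz)^Tv-c\,(v+cx)^Tz=u^Tv-c^2x^Tz. \tag{4}$$

Therefore $4\rho^2\,r^TRQ^Tr=u^Tv\ge c^2x^Tz>0$, and in particular $r\ne0$. QED

The next statement contains Corollaries 1 and 2 of [5]. A matrix $A$, not necessarily symmetric, is called negative semidefinite if $y^TAy\le0$ for all $y$.

**COROLLARY 1.** *Let $(x,z)$ be a stationary point of (2). Let $\tilde Q,\tilde R$ be obtained by exchanging the $j$-th columns of $Q$ and $R$ for all $j$ in some set of indices, possibly empty. Then $(x,z)$ solves (1) in each of the following cases:*

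*(a) $r=0$;*

*(b) the HLCP is feasible and $x^Tz=0$;*

*(c) the HLCP is feasible and $r^T\tilde R\tilde Q^Tr\le0$, as happens when $\tilde R\tilde Q^T$ is negative semidefinite.*

*Proof.* If $r=0$, the point $(x,z)$ itself shows that the HLCP is feasible. Exchanging columns does not alter the sum $r^TRQ^Tr=\sum_j(R^Tr)_j(Q^Tr)_j$. So all three cases follow from Theorem 1. QED

To treat monotone problems, [5] quotes the theorem that a monotone HLCP can be reduced to standard form. Only the following known fact is needed (see [5] and [9]). We prove it directly, using the parametrization of monotone relations that goes back to Minty [7].

**LEMMA 1.** *If the HLCP is monotone, then $RQ^T$ is negative semidefinite.*

*Proof.* If $(Q-R)y=0$, monotonicity applied to $(y,-y)$ gives $y=0$. So $Q-R$ is nonsingular.

Given $w\in\mathbb R^n$, put $g=Q^Tw$ and $h=R^Tw$, and let $y$ solve $(Q-R)y=Qh+Rg$. The vectors $\xi=h-y$ and $\zeta=g+y$ satisfy $Q\xi+R\zeta=0$. Thus $\xi^T\zeta\ge0$ and $g^T\xi+h^T\zeta=w^T(Q\xi+R\zeta)=0$. Consequently,

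$$w^TRQ^Tw=h^Tg\le h^Tg+\xi^T\zeta=(h-\xi)^T(g-\zeta)=-\|y\|^2\le0.$$

QED

**COROLLARY 2** ([5, Corollary 3]). *If the HLCP is feasible and monotone, every stationary point of (2) solves (1).*

*Proof.* Combine Lemma 1 and Corollary 1(c). QED

**REMARKS.** Feasibility and the hypothesis $p>1$ are needed only for the first direction. Inequality (4) holds at every stationary point, whether or not the HLCP is feasible.

The second direction remains admissible if we keep only the $i$-th entries of $v$ and $-cz$ and set the others to zero. This gives

$$u_iv_i\ge c^2x_iz_i,\qquad i=1,\dots,n.$$

So, under the hypotheses of Theorem 1, all the products $(Q^Tr)_i(R^Tr)_i$ are nonnegative and at least one is positive. When $Q=M$ and $R=-I$, this is impossible if $M$ is row sufficient, that is, if $y_i(M^Ty)_i\le0$ for all $i$ forces all these products to vanish. Conclusions of this type are known; see [3] and [4].

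## 3. Final Remarks

Theorem 1 has been proved with exactly the hypotheses and conclusions of [5], using only the definition of a stationary point. The original proof is already elementary, and the inequality $u^Tv\ge c^2x^Tz$ is implicit in its formulas (21)–(24). The gain is that the auxiliary convex program, the sufficiency theorem for its KKT conditions and the expansion of the multiplier product are all replaced by two substitutions in (3). For monotone problems, the appeal to the reducibility theorem is removed as well.

Our detailed comparison is with [5]. As far as we know, the later papers [1], [2], [4] and [8] also argue from the multiplier equations, and we know of no proof of Theorem 1 shorter than the one above.
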